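\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TL}{\tilde L_n}
\newcommand{\TK}{\tilde K_n}
\newcommand{\Ks}{K^\star}
\newcommand{\Ls}{L^\star}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Sharp Berry--Esseen bounds for maximum likelihood estimators of irreducible, well-conditioned determinantal point processes}
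\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Ls$ be an irreducible ensemble on $N$ items whose marginal kernel has spectrum in $[\alpha,\beta]\subset(0,1)$. Let $\Delta_n$ be the largest Kolmogorov distance between a standardized linear functional of the maximum likelihood estimator $\TL$ and its Gaussian limit. We prove that $\Delta_n\ge c\min\{1,B/\sqrt n\}$ for every sample size $n$, and that $\Delta_n\le CB/\sqrt n$ beyond a kernel-dependent sample size. Here $B$ is an explicit norm of the asymptotic variances, and $c,C$ depend only on $\alpha,\beta$. We always have $B\ge cN^{5/2}$, so every such kernel requires at least of order $N^5$ samples, although there are only $N(N+1)/2$ parameters. When all off-diagonal entries of the marginal kernel have order $N^{-1/2}$, we show that $\Delta_n\asymp\min\{1,N^{5/2}/\sqrt n\}$ for all $n$ and $N$.
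\end{abstract}

\section{Introduction}

A determinantal point process (DPP) on $N$ items is a random subset whose law is given by the principal minors of a matrix. Such processes originate in the description of fermions \cite{Mac}, and they are now a standard model of diversity in machine learning \cite{KT}. In applications the ensemble $\Ls$ is estimated from $n$ independent subsets, and confidence statements rest on a normal approximation of the estimator.

Brunel, Moitra, Rigollet and Urschel \cite{BMRU} proved that the sign-aligned maximum likelihood estimator $\TL$ is asymptotically normal when $\Ls$ is irreducible. They also showed that its asymptotic variance can be exponential in $N$. Hu and Shi \cite{HS} gave a Berry--Esseen bound $Cn^{-1/4}$ over orthants, with a constant described as depending on the spectral bounds $\alpha,\beta$ and as proportional to $N^2$. For a fixed regular model, general theory gives the rate $n^{-1/2}$ \cite{Pf,Pin,SZ}. That theory does not identify how the true error depends on $N$ and on the kernel, and we know of no lower bound on this error for DPPs. A natural benchmark is Portnoy's theorem \cite{Por}: in exponential families with $d$ parameters, under moment conditions, $n\gg d^2$ suffices for the normality of linear functionals. For DPPs this would suggest $n\gg N^4$.

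We determine how far the Berry--Esseen bound can be improved. Throughout, $\Ls$ is irreducible and its marginal kernel $\Ks$ has spectrum in $[\alpha,\beta]$. Let $\Delta_n$ be the worst Kolmogorov error over linear functionals of $\TL$, let $\TK$ be the marginal kernel of $\TL$, and put
\[
B=\Big(\sum_{i=1}^N v_i^2\Big)^{1/2},\qquad v_i=\sum_{j=1}^N\big(\text{asymptotic variance of }\sqrt n\,(\TK)_{ij}\big).
\]
Our results are the following.
\begin{enumerate}
\item[(i)] For all $n$ and $N$ we have $\Delta_n\ge c\min\{1,B/\sqrt n\}$ and $B\ge cN^{5/2}$ (Theorem \ref{t.lower}). So $\Delta_n\to0$ forces $n/N^5\to\infty$, whichever kernels in the class are used. For the orthant distance of \cite{HS}, the lower bound holds up to a factor $N^4\log(nN)$ (Proposition \ref{p.orth}).
\item[(ii)] For $n\ge n_0(\Ls)$ we have $\Delta_n\le CB/\sqrt n$ (Theorem \ref{t.upper}). Since $c$ and $C$ depend only on $\alpha,\beta$, this identifies the asymptotic Berry--Esseen constant of each kernel up to factors free of the dimension.
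\item[(iii)] If $|\Ks_{ij}|\asymp N^{-1/2}$ for all $i\ne j$, then $\Delta_n\asymp\min\{1,N^{5/2}/\sqrt n\}$ for all $n$ and $N$ (Theorem \ref{t.flat}). So the exponent $5$ in (i) is exact. At the other extreme, for a tridiagonal kernel $\Delta_n$ stays bounded below until $n=16^N$, and the constant in any orthant bound $Cn^{-1/4}$ is exponential in $N$.
\end{enumerate}

The lower bound has a simple source. The estimator $\TK$ reproduces the frequencies of single items exactly, and $L$ is a matrix convex function of $K$. The squared errors of all the entries therefore accumulate, with one sign, in a linear functional of $\TL$ whose variance is small. Bias is a familiar obstacle for plug-in estimators in high dimension; see \cite{Por,Kol}. Here an exact identity lets us measure it at every sample size. The upper bound shows that no other second-order effect is larger. Its main tool is a dimension-free $\ell^4$ estimate for the score matrix (Lemma \ref{l.four}).

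Section 2 collects notation and basic estimates. Section 3 proves the lower and upper bounds. Sections 4 and 5 treat flat and tridiagonal kernels, and Section 6 lists what remains open.

\section{Preliminary}

Let $N\ge2$ and $d=N(N+1)/2$. We write $|\cdot|$ for the Euclidean norm of a vector or array, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Let $\cK$ be the set of real symmetric $N\times N$ matrices with $0\preceq K\preceq I$.

\begin{definition}
For $K\in\cK$, a random set $Z\subseteq[N]$ is a DPP with marginal kernel $K$ if $\PP(A\subseteq Z)=\det K_A$ for all $A\subseteq[N]$.
\end{definition}

Its point probabilities are $p_K(J)=(-1)^{|\bar J|}\det(K-I_{\bar J})$, where $I_{\bar J}$ is the coordinate projection onto the complement of $J$. If $0\prec K\prec I$, then $p_K(J)=\det L_J/\det(I+L)$ for the ensemble $L=(I-K)^{-1}-I$. Let $\cD$ be the group of diagonal sign matrices. Two kernels $K,K'$ give the same law exactly when $K'=DKD$ for some $D\in\cD$ \cite[Theorem 4.1]{Kul}. An ensemble is irreducible if the graph of the nonzero entries of $L$, or equivalently of $K$, is connected.

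\medskip\noindent{\bf Standing assumption.} The ensemble $\Ls$ is irreducible and $\alpha I\preceq\Ks\preceq\beta I$, where $0<\alpha<\beta<1$. Unless stated otherwise, $Z$ has kernel $\Ks$, and the positive constants $c,C$ and those in $O(\cdot)$ and $\asymp$ depend only on $\alpha,\beta$. We put $R=I-\Ks=(I+\Ls)^{-1}$.
\medskip

Let $G=G(J)=(\Ks-I_{\bar J})^{-1}$ and $a_0=\min\{\alpha,1-\beta\}$. The matrix $\frac12I-I_{\bar J}$ is half an orthogonal matrix, and $\|\Ks-\frac12I\|\le\frac12-a_0$. Hence $\|G\|\le1/a_0$. The derivatives of $\ell=\log p_K(J)$ at $\Ks$ in symmetric directions are
\[
\ell_H=\Tr(GH),\qquad \ell_{HU}=-\Tr(GHGU),\qquad \ell_{HUV}=2\Tr(GHGUGV).
\]
On the ball $\|K-\Ks\|\le a_0/2$ we have $\|(K-I_{\bar J})^{-1}\|\le 2/a_0$, and therefore
\begin{equation}\label{e.der}
|\mathrm d^k\ell(H_1,\dots,H_k)|\le C\|H_1\|_F\cdots\|H_k\|_F,\qquad k=2,3,4.
\end{equation}

Let $J^i$ be the symmetric difference of $J$ and $\{i\}$, and let $\nabla_if(J)=f(J^i)-f(J)$. Put $\epsilon_i=1$ if $i\in J$ and $\epsilon_i=-1$ otherwise. The rank-one update formulas give
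\begin{equation}\label{e.flip}
r_i:=\frac{p_{\Ks}(J^i)}{p_{\Ks}(J)}=\epsilon_iG_{ii}-1,\qquad \nabla_iG=-\frac{\epsilon_i}{r_i}Ge_ie_i^TG .
\end{equation}
Since $r_i(J)r_i(J^i)=1$, we have $c\le r_i\le C$. Differentiating $\nabla_i\ell=\log(\epsilon_iG_{ii}-1)$ once and twice in the kernel yields
\begin{equation}\label{e.grad}
|\nabla_i\ell_H|\le C|(GHG)_{ii}|,\qquad |\nabla_i\ell_{HH}|\le C|HGe_i|^2 .
\end{equation}

The next inequality follows from the spectral gap of the down-up walk \cite{ALOV} and the dilation of a DPP to a projection process \cite{Ly}. We include a direct proof.

\begin{lemma}\label{l.poin}
If $Z$ has any kernel $K\in\cK$, then $\Var f(Z)\le\E\sum_i(\nabla_if(Z))^2$ for every $f$.
\end{lemma}
\begin{proof}
The matrix $P$ with diagonal blocks $K,I-K$ and off-diagonal blocks $(K-K^2)^{1/2}$ is an orthogonal projection of rank $N$ on $\RR^{2N}$. Take an orthonormal basis $u_1,\dots,u_N$ of its range, and let $\psi(x)=\det[u_k(x_l)]/\sqrt{N!}$ for $x\in[2N]^N$. Under the probability $\psi^2$, the set $\{x_1,\dots,x_N\}\cap[N]$ has the law of $Z$. So we may regard $f$ as a symmetric function of $x$.

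As $f\psi$ is antisymmetric, $P^{\otimes N}(f\psi)=(\E f)\psi$. Let $P_k$ denote $P$ acting on the $k$th variable, so that $I-P^{\otimes N}\preceq\sum_k(I-P_k)$. The function $f_k(x)=f(\{x_l:l\ne k\}\cap[N])$ does not depend on $x_k$, whence $(I-P_k)(f_k\psi)=0$. Thus
\[
\Var f=|(I-P^{\otimes N})f\psi|^2\le\sum_k|(f-f_k)\psi|^2=\E\sum_{i\in Z}(\nabla_if)^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{l.mom}
If $\E f=0$ and $\sum_i(\nabla_if)^2\le s^2$ everywhere, then $\E f^2\le s^2$ and $\E f^4\le Cs^2\E f^2$. This applies to $f=\ell_H$ with $s=C\|H\|_F$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{l.poin} to $f$ and to $f^2$. For the latter,
\[
\Var(f^2)\le2\E\sum_i(\nabla_if)^2\big(f(Z)^2+f(Z^i)^2\big)=2\E\sum_i(1+r_i)(\nabla_if)^2f^2\le Cs^2\E f^2.
\]
The last assertion follows from \eqref{e.grad}.
\end{proof}

The Fisher inner product $\langle H,U\rangle_\star=\E\,\ell_H\ell_U$ on symmetric matrices is positive definite because $\Ls$ is irreducible \cite[Theorem 8]{BMRU}. Its norm satisfies $|H|_\star\le C\|H\|_F$ by Lemma \ref{l.mom}. Choose a Fisher-orthonormal basis $U_1,\dots,U_d$ that is also Frobenius-orthogonal. With independent standard normal variables $g_a$, define
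\[
\Gamma=\sum_ag_aU_a,\qquad v_i=\E|\Gamma e_i|^2,\qquad B=\Big(\sum_iv_i^2\Big)^{1/2}.
\]
Also put $\sigma_a=\|U_a\|_F$, $\sigma=\max_a\sigma_a$ and $\tau=\sum_a\sigma_a^2=\sum_iv_i$. The trace of the Fisher information is $\sum_a\sigma_a^{-2}=\E\|G\|_F^2\le CN$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{e.tau}
\tau\ge\frac{d^2}{CN}\ge cN^3,\qquad \sigma^2\ge cN,\qquad \tau\ge B\ge\frac{\tau}{\sqrt N}\ge cN^{5/2}.
\end{equation}

\section{Normal approximation of the maximum likelihood estimator}

Let $Z_1,\dots,Z_n$ be independent copies of $Z$. Let $\cE$ be the event that the likelihood attains its maximum over positive definite ensembles. On $\cE$, choose any maximizer $\hat L_n$. As in \cite{BMRU,HS}, let $\TL$ be a matrix $D\hat L_nD$, $D\in\cD$, closest to $\Ls$ in Frobenius norm. Let $\TK$ be its marginal kernel and put
\[
\Theta=R(\TL-\Ls)R .
\]
The differential of $L\mapsto K$ at $\Ls$ is $A\mapsto RAR$. So by \cite[Theorem 15]{BMRU}, both $\sqrt n\,\Theta$ and $\sqrt n(\TK-\Ks)$ converge in law to $\Gamma$. Linear functionals of $\Theta$ are the same as linear functionals of $\TL-\Ls$.

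\begin{definition}
The error of the normal approximation is
\[
\Delta_n=\sup_{A=A^T\ne0}\ \sup_{x\in\RR}\big|\PP\big(\cE,\ \sqrt n\Tr(A\Theta)\le x\big)-\PP\big(\Tr(A\Gamma)\le x\big)\big| .
\]
\end{definition}
Letting $x\to\infty$ shows that $\PP(\cE^c)\le\Delta_n$. Any lower bound for $\Delta_n$ also holds for the distance over all convex sets.

\subsection{Lower bounds}

For $t\in[0,\infty)^N$ put
\[
f_t(J)=\sum_it_i(\II\{i\in J\}-\Ks_{ii}),\qquad S_t=\frac1{\sqrt n}\sum_{k=1}^nf_t(Z_k),\qquad q_t(A)=\sum_it_i|Ae_i|^2 .
\]
On $\cE$, define $Q_t=\sqrt n\Tr(\diag(t)\Theta)-S_t$. We write $\one=(1,\dots,1)$.

\begin{lemma}\label{l.dec}
We have $\Var\Tr(\diag(t)\Gamma)=\E f_t^2\le|t|^2$ and $\E f_t^4\le C|t|^4$. On $\cE$ we have $Q_t\ge0$, and if moreover $Q_\one\le r$, then
\begin{equation}\label{e.Q}
Q_t\ge\frac{n\,q_t(\Theta)}{2\sqrt n+r}.
\end{equation}
\end{lemma}
\begin{proof}
At an ensemble $L$, the curve $s\mapsto e^{s\diag(t)/2}Le^{s\diag(t)/2}$ has score $\sum_it_i(\II\{i\in J\}-K_{ii})$. At $\Ls$ this shows that $f_t=\ell_U$ for some $U$. Differentiating $\E_Kf_t$ in direction $H$ gives $\Tr(\diag(t)H)=\langle U,H\rangle_\star$. Hence $\Tr(\diag(t)\Gamma)$ has variance $|U|_\star^2=\E f_t^2$. The moment bounds follow from Lemma \ref{l.mom}.

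At the critical point $\TL$, the same curves show that $(\TK)_{ii}$ is the empirical frequency of item $i$, as observed in \cite[Section 4]{BMRU}. Thus $S_t=\sqrt n\Tr(\diag(t)(\TK-\Ks))$.

Next, $R+\Theta=R(I+\TL)R$ is positive definite and $I-\TK=R(R+\Theta)^{-1}R$. Substituting $R=(R+\Theta)-\Theta$ in the outer factors gives the exact identity
\[
\Theta=(\TK-\Ks)+\Theta(R+\Theta)^{-1}\Theta .
\]
Since $R+\Theta\preceq(1+\|\Theta\|)I$, it follows that $Q_t\ge\sqrt n\,q_t(\Theta)/(1+\|\Theta\|)$. For $t=\one$ this implies $Q_\one\ge\sqrt n(\|\Theta\|-1)$. So $Q_\one\le r$ gives $1+\|\Theta\|\le2+r/\sqrt n$, and \eqref{e.Q} follows.
\end{proof}

\begin{theorem}\label{t.lower}
Under the standing assumption, for every $n\ge1$,
\[
\Delta_n\ge c\min\Big\{1,\frac B{\sqrt n}\Big\}\ge c'\min\Big\{1,\frac{N^{5/2}}{\sqrt n}\Big\},
\]
where $c,c'>0$ depend only on $\alpha,\beta$.
\end{theorem}
\begin{proof}
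The second inequality follows from \eqref{e.tau}. For the first, put $\varepsilon=\min\{1,B/\sqrt n\}$ and assume, as we may, that $\Delta_n\le0.01$. Take $t_i=v_i/B$, so that $|t|=1$ and $\E q_t(\Gamma)=B$.

\smallskip\noindent{\bf Step 1}. We show that $Q_t$ is often large. Diagonalize $q_t$ in a Fisher-orthonormal basis, and let $W_a$ be the coordinates of $\sqrt n\,\Theta$ in that basis. Then $nq_t(\Theta)=\sum_aw_aW_a^2$ with $w_a\ge0$ and $\sum_aw_a=B$. For each $a$,
\[
\PP(\cE,\ |W_a|<0.1)\le0.08+2\Delta_n\le0.1 .
\]
Markov's inequality for $\II_\cE\sum_aw_a\II\{|W_a|<0.1\}$ at level $B/2$ gives $\PP(\cE,\ nq_t(\Theta)<B/200)\le0.2$. By Lemma \ref{l.dec} and Chebyshev's inequality,
\[
\PP(\cE,\ \sqrt n\Tr\Theta\le10\sqrt N)\ge0.98,\quad \PP(|S_\one|>10\sqrt N)\le0.01,\quad\PP(|S_t|>10)\le0.01.
\]
Now use \eqref{e.Q} with $r=20\sqrt N$, together with $B\ge c\sqrt N$. With probability at least $1/2$, the event $\cE$ holds and
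\begin{equation}\label{e.good}
|S_t|\le10,\qquad Q_t\ge\frac{B}{200(2\sqrt n+20\sqrt N)}\ge c_1\varepsilon,
\end{equation}
where $c_1\in(0,1]$ depends only on $\alpha,\beta$.

\smallskip\noindent{\bf Step 2}. We detect this shift with a test function wide enough to suppress the skewness of $S_t$. For $m\ge11$ let $F(x)=m\arctan(x/m)$. It is increasing, $F'\ge1/2$ on $[-m,m]$, and $|F'''|\le2/m^2$. By \eqref{e.good} and $Q_t\ge0$,
\[
\E\,\II_\cE\big(F(S_t+Q_t)-F(S_t)\big)\ge c_1\varepsilon/4 .
\]
Put $Y=\Tr(\diag(t)\Gamma)$. Integration by parts gives $|\E\,\II_\cE F(S_t+Q_t)-\E F(Y)|\le\frac32\pi m\Delta_n$. Also $|\E\,\II_{\cE^c}F(S_t)|\le\frac12\pi m\Delta_n$. The variables $S_t$ and $Y$ are centered with equal variances, and $\E|f_t|^3\le C$. So Lindeberg's replacement argument gives $|\E F(S_t)-\E F(Y)|\le C/(m^2\sqrt n)$. As $n^{-1/2}\le C\varepsilon$, we obtain
\[
c_1\varepsilon/4\le2\pi m\Delta_n+C\varepsilon/m^2 .
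\]
Choosing $m$ to be a large constant completes the proof.
\end{proof}

The proof uses only that $\TL$ is a critical point of the likelihood. It therefore applies to any rule for choosing a local maximum and its signs.

We next consider the distance used in \cite{HS}, read in the $d$-dimensional space of symmetric matrices. Let $W\in\RR^d$ be the coordinate vector of $\sqrt n\,\Theta$ in any Fisher-orthonormal basis. This covers every linear standardization of $\TL$ by its asymptotic covariance. With $g$ standard normal in $\RR^d$ and inequalities read coordinatewise, put
\[
\Delta_n^{\rm o}=\sup_{x\in\RR^d}|\PP(\cE,\ W\le x)-\PP(g\le x)|.
\]
The bound in \cite{HS} carries the proviso that $\TK$ has spectrum in $[\alpha,\beta]$. That proviso is a random event, and we work with the unconditional law.

\begin{proposition}\label{p.orth}
Under the standing assumption, for every $n\ge1$,
\[
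\Delta_n^{\rm o}\ge\frac{c}{N^4\log(nN)}\min\Big\{1,\frac B{\sqrt n}\Big\}.
\]
\end{proposition}
\begin{proof}
Keep $\varepsilon$ as above. Let $m^2=2A\log(nN)$, where $A\ge1$ is chosen at the end. Until then, constants do not depend on $A$. Put
\[
\omega=N^2\big(\Delta_n^{\rm o}+(nN)^{-A}\big),\qquad \mathcal F=\cE\cap\{\max_a|W_a|\le m\}\cap\{|S_\one|\le m\sqrt N\}.
\]
The size of $Z$ is distributed as a sum of $N$ independent Bernoulli variables \cite[Theorem 7]{HKPV}. Hoeffding's inequality gives $\PP(|S_\one|>m\sqrt N)\le2e^{-2m^2}$. Hence $\PP(\mathcal F^c)\le C\omega$ and, since $\E S_\one=0$ and $\E S_\one^2\le N$, also $|\E\,\II_{\mathcal F}S_\one|\le Cm\sqrt N\omega$.

The truncation of a number $w$ to $[-m,m]$ equals $m-\int_{-m}^m\II\{w\le x\}\,dx$. Applying this to one and two coordinates of $W$ and of $g$ gives
\[
|\E\,\II_{\mathcal F}W_a|\le Cm\omega,\qquad |\E\,\II_{\mathcal F}W_aW_b-\II\{a=b\}|\le Cm^2\omega .
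\]
We have $\sqrt n\Tr\Theta=w\cdot W$ for a vector with $|w|^2=\Var\Tr\Gamma\le N$. Therefore $\E\,\II_{\mathcal F}Q_\one\le CN^{3/2}m\omega$, and $Q_\one\le2N^{3/2}m$ on $\mathcal F$.

Either $\omega\ge c/(N^2m^2)$, or $\E\,\II_{\mathcal F}WW^T\succeq I/2$. In the second case $\E\,\II_{\mathcal F}\,n\|\Theta\|_F^2\ge\tau/2$, so \eqref{e.Q} and \eqref{e.tau} give
\[
CN^{3/2}m\omega\ge\frac{\tau}{4\sqrt n+4N^{3/2}m}\ge\frac{c\varepsilon}m .
\]
In both cases $\Delta_n^{\rm o}+(nN)^{-A}\ge c\varepsilon/(AN^4\log(nN))$. Since $\varepsilon\ge c/\sqrt n$ and $nN\ge2$, a large constant $A$ makes $(nN)^{-A}$ at most half of the right side.
\end{proof}

\subsection{The matching Berry--Esseen theorem}

\begin{theorem}\label{t.upper}
Under the standing assumption there is $n_0(\Ls)$ such that
\[
c\,\frac B{\sqrt n}\le\Delta_n\le C\,\frac B{\sqrt n}\qquad\text{for all }n\ge n_0(\Ls),
\]
where $c,C$ depend only on $\alpha,\beta$.
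\end{theorem}

We must bound every second-order term of the estimator by $B$. The bound $\|G\|\le C$ concerns $\ell^2$. The next lemma shows that, on average, $G$ is also bounded on $\ell^4$.

\begin{lemma}\label{l.four}
For every $x\in\RR^N$ and every symmetric $H$,
\[
\E\sum_i(Gx)_i^4\le C\sum_ix_i^4,\qquad \E\sum_i|HGe_i|^4\le C\sum_i|He_i|^4 .
\]
\end{lemma}
\begin{proof}
By \eqref{e.flip}, $G_{ij}(J^j)=-G_{ij}(J)/r_j$. Thus $p_{\Ks}G_{ij}$ changes sign when item $j$ is flipped, and every function $F$ satisfies
\[
\E[G_{ij}F]=-\tfrac12\E[G_{ij}\nabla_jF].
\]
Put $y=Gx$. By \eqref{e.flip}, $|\nabla_jy_i|\le C|G_{ij}y_j|$, so $|\nabla_j(y_i^3)|\le C|G_{ij}y_j|(y_i^2+y_j^2)$. Hence
\begin{align*}
\E\sum_iy_i^4=\sum_{i,j}x_j\E[G_{ij}y_i^3]&\le C\,\E\sum_{i,j}G_{ij}^2|x_j||y_j|(y_i^2+y_j^2)\\
&\le C\Big(\sum_jx_j^4\Big)^{1/4}\Big(\E\sum_iy_i^4\Big)^{3/4}.
\end{align*}
The last step is H\"older's inequality for the weights $G_{ij}^2$, whose row and column sums are at most $C$. This proves the first bound. For the second, take $x=Hg$ with $g$ standard normal in $\RR^N$, and average over $g$.
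\end{proof}

From now on we identify $h\in\RR^d$ with $U(h)=\sum_ah_aU_a$. Let $\xi_a,\ell_{ab},\ell_{abc}$ be the first three derivatives of $\ell$ at $\Ks$ in these coordinates. Then $\E\xi=0$ and $\E\xi_a\xi_b=-\E\ell_{ab}=\II\{a=b\}$. Let $\Lambda(h,h')=\sum_{a,b}\Lambda_{ab}h_ah'_b$ be the symmetric bilinear map into $\RR^d$ for which $\Lambda(h,h)$ is the coordinate vector of $U(h)R^{-1}U(h)$. Let $T_{abc}=\E\ell_{abc}$. Differentiating $\sum_Jp_K(J)=1$ three times gives Bartlett's identity
\begin{equation}\label{e.bart}
T_{abc}=-\E[\ell_{ab}\xi_c+\ell_{ac}\xi_b+\ell_{bc}\xi_a+\xi_a\xi_b\xi_c].
\end{equation}
We also view $T$ as a bilinear map into $\RR^d$. By \eqref{e.der}, \eqref{e.bart}, Lemma \ref{l.mom} and $\sigma\ge c$,
\begin{equation}\label{e.op}
|T(h,h')|+|\Lambda(h,h')|\le C\sigma^2|h||h'| .
\end{equation}

\begin{lemma}\label{l.B}
Each of the quantities
\[
\Var\Big(\sum_a\ell_{aa}\Big),\quad\sum_{a,b}\Var\ell_{ab},\quad\Big|\sum_a\Lambda_{aa}\Big|^2,\quad\sum_{a,b}|\Lambda_{ab}|^2,\quad\E|\xi|^4,\quad\sum_{a,b,c}T_{abc}^2
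\]
is at most $CB^2$. Moreover $\E|\xi|^4\le C\sigma^2N^4$.
\end{lemma}
\begin{proof}
Lemma \ref{l.poin}, \eqref{e.grad} and Lemma \ref{l.four} give, for every symmetric $H$,
\[
\Var\ell_{HH}+|HR^{-1}H|_\star^2\le C\,\E\sum_i|HGe_i|^4\le C\sum_i|He_i|^4 .
\]
Take $H=\Gamma$ and average. The right side becomes at most $CB^2$, because $\E|\Gamma e_i|^4\le3v_i^2$. Any symmetric array $(w_{ab})$ in a Hilbert space satisfies
\[
\E\Big|\sum_{a,b}w_{ab}g_ag_b\Big|^2=\Big|\sum_aw_{aa}\Big|^2+2\sum_{a,b}|w_{ab}|^2 .
\]
This bounds the first four quantities.

By Lemma \ref{l.mom}, $\|\xi_a^2\|_2\le C\sigma_a$, so $\E|\xi|^4\le C(\sum_a\sigma_a)^2\le Cd\tau$. Here $d\tau\le\sigma^2N^4$, and also $d\tau\le C\tau^2/N\le CB^2$ by \eqref{e.tau}. Finally, \eqref{e.bart} and Bessel's inequality for the centered orthonormal family $(\xi_c)$ give $\sum T_{abc}^2\le C\sum\Var\ell_{ab}+C\E|\xi|^4$.
\end{proof}

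We use the following consequence of Chen and Shao \cite[Theorem 2.1]{CS}. Suppose $X=n^{-1/2}\sum_kf(Z_k)$ with $\E f=0$ and $\E f^2=1$. Let $Y,Y_1,\dots,Y_n$ be functions of the sample, with $Y_k$ not depending on $Z_k$. Then, with $\Phi$ the standard normal distribution function,
\begin{equation}\label{e.CS}
\sup_x|\PP(X+Y\le x)-\Phi(x)|\le\frac{6.1\,\E|f|^3}{\sqrt n}+\|Y\|_2+\frac1{\sqrt n}\sum_k\|Y-Y_k\|_2 .
\end{equation}

\begin{proposition}\label{p.local}
There is $c_0=c_0(\alpha,\beta)>0$ with the following property. Put $\delta=\sigma^4N^3/n$ and $\cL=\cE\cap\{|\TK-\Ks|_\star\le c_0/\sigma^2\}$. Then for every $n$,
\[
\Delta_n\le C\Big(\frac B{\sqrt n}+\delta^{4/7}\Big)+\PP(\cL^c).
\]
\end{proposition}
\begin{proof}
We may assume $\delta^{5/14}\le c_0\le1$, since otherwise the bound is trivial.

\smallskip\noindent{\bf Step 1}. We bound the empirical derivatives. Let $\bar\xi$, $M_2$ and $M_3$ be the sample means of $\xi$, $(\ell_{ab}-\E\ell_{ab})$ and $(\ell_{abc}-T_{abc})$. By \eqref{e.der}, $\sum\ell_{ab}^2\le C\sigma^4N^2$ everywhere. The matrices $V_a=U_a/\sigma_a$ form a Frobenius-orthonormal basis, so $\sum_aV_a^2=\frac{N+1}2I$. Therefore
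\[
\sum_{a,b,c}\ell_{abc}^2\le C\sigma^6\sum_{a,b}\|V_aGV_b\|_F^2=C\sigma^6\Big(\frac{N+1}2\Big)^2\|G\|_F^2\le C\sigma^6N^3\le C\sigma^8N^2 .
\]
Define
\[
\eta=|\bar\xi|+\sigma^{-2}|M_2|+\sigma^{-4}|M_3|,\qquad \chi=\sqrt n\,\eta/N .
\]
Independent copies of a centered random vector $\zeta$ satisfy $\E|n^{-1/2}\sum_k\zeta_k|^4\le3(\E|\zeta|^2)^2+\E|\zeta|^4/n$. Since $\E|\xi|^2=d$, $\E|\xi|^4\le C\sigma^2N^4$ and $n\ge c\sigma^2$, we get $\E\chi^4\le C$. Hence
\begin{equation}\label{e.chi}
\PP(\chi>\delta^{-1/7})\le C\delta^{4/7}.
\end{equation}

\smallskip\noindent{\bf Step 2}. We expand the estimator on $\cL\cap\{\chi\le\delta^{-1/7}\}$. Write $H=\TK-\Ks=U(h)$. On this event $\sigma^2|h|\le c_0$ and $\sigma^2\eta\le\chi\delta^{1/2}\le c_0$. For small $c_0$ we also have $\|H\|_F\le\sigma|h|\le a_0/2$. Taylor's formula and \eqref{e.der} turn the likelihood equation into
\[
h=\bar\xi+M_2h+\tfrac12(T+M_3)(h,h)+O(\sigma^4|h|^3).
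\]
By \eqref{e.op}, $|h-\bar\xi|\le Cc_0|h|\le|h|/2$ if $c_0$ is small. So $|h|\le2\eta$, and the equation then gives $|h-\bar\xi|\le C\sigma^2\eta^2$. Substituting once more,
\[
h=\bar\xi+M_2\bar\xi+\tfrac12T(\bar\xi,\bar\xi)+O(\sigma^4\eta^3).
\]
The resolvent identity gives $\Theta=H+H(R-H)^{-1}H$. So $\Theta$ has coordinate vector $h+\Lambda(h,h)+O(\sigma^3|h|^3)$. Note that $\sqrt n\,\sigma^4\eta^3=\chi^3\delta\le\delta^{4/7}$. The coordinate vector $W$ of $\sqrt n\,\Theta$ therefore satisfies
\begin{equation}\label{e.exp}
W=\sqrt n\big(\bar\xi+M_2\bar\xi+\tfrac12T(\bar\xi,\bar\xi)+\Lambda(\bar\xi,\bar\xi)\big)+O(\delta^{4/7}).
\end{equation}

\smallskip\noindent{\bf Step 3}. Fix a unit vector $u\in\RR^d$, and let a subscript $u$ denote contraction with $u$. The inner product of $u$ with the main term of \eqref{e.exp} is $X+Y$, where
\begin{gather*}
X=n^{-1/2}\sum_k\xi_u(Z_k),\qquad Y=n^{-3/2}\sum_{k,l}\varphi(Z_k,Z_l),\\
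\varphi(z,z')=\sum_b(\ell_{ub}(z)-\E\ell_{ub})\xi_b(z')+\sum_{a,b}\big(\tfrac12T_{uab}+u\cdot\Lambda_{ab}\big)\xi_a(z)\xi_b(z').
\end{gather*}
The kernel $\varphi$ is centered in each variable. By \eqref{e.bart},
\[
\E\varphi(Z_1,Z_1)=-\tfrac12\E\Big[\xi_u\Big(\sum_b\ell_{bb}+|\xi|^2\Big)\Big]+u\cdot\sum_b\Lambda_{bb}.
\]
Lemma \ref{l.B} therefore gives
\[
|\E\varphi(Z_1,Z_1)|\le CB,\qquad\|\varphi(Z_1,Z_2)\|_2\le CB,\qquad\E|\xi_u|^3\le(\E|\xi|^4)^{1/2}\le CB.
\]
By \eqref{e.der} and \eqref{e.op}, $|\varphi(z,z)|\le C\sigma^2(|\xi(z)|+|\xi(z)|^2)$. Hence $\|\varphi(Z_1,Z_1)\|_2\le C\sigma^3N^2\le Cn\delta$.

Let $Y_k$ be $Y$ with all terms involving $Z_k$ deleted. Off-diagonal terms belonging to different unordered pairs are orthogonal, so
\[
\|Y\|_2+\sqrt n\,\|Y-Y_k\|_2\le C(B/\sqrt n+\delta).
\]
By \eqref{e.CS}, the Kolmogorov distance of $X+Y$ from $\Phi$ is at most $C(B/\sqrt n+\delta)$. Now combine this with \eqref{e.chi}, \eqref{e.exp} and the Lipschitz continuity of $\Phi$, and take the supremum over $u$.
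\end{proof}

It remains to locate the global maximum. Let $\rho(K)=|\sqrt{p_K}-\sqrt{p_{\Ks}}|$ be the Hellinger distance from the true law. We use the classical net argument for likelihood ratios; compare \cite{WS}.

\begin{lemma}\label{l.hell}
For $s>0$, the probability that some maximizer $\hat K$ of the likelihood over the compact set $\cK$ has $\rho(\hat K)\ge s$ is at most $\exp(CN^2\log(nN)-ns^2/4)$.
\end{lemma}
\begin{proof}
Let $\kappa=1/(2nN)$ and $K^\kappa=(1-2\kappa)K+\kappa I$. Flipping each item independently with probability $\kappa$ turns $p_K$ into $p_{K^\kappa}$, because $\E_K\prod_{i\in A}(\kappa+(1-2\kappa)\II\{i\in Z\})=\det K^\kappa_A$. So $p_{K^\kappa}\ge(1-\kappa)^Np_K\ge e^{-1/n}p_K$.

On the convex set $\{\kappa I\preceq K\preceq(1-\kappa)I\}$, each $\log p_K(J)$ is $(N/\kappa)$-Lipschitz in operator norm. Take a $\kappa^2$-net of this set with at most $(3/\kappa^2)^d$ points. Every $K\in\cK$ then has a net point $K'$ with $p_{K'}\ge e^{-2/n}p_K$. In particular $|\sqrt{p_K}-\sqrt{p_{K'}}|^2\le2/n$.

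If $\rho(\hat K)\ge s$, its net point satisfies $\rho(K')^2\ge s^2/2-2/n$ and $\prod_kp_{K'}(Z_k)/p_{\Ks}(Z_k)\ge e^{-2}$. For a fixed such $K'$, apply Markov's inequality to the square root of this product. The probability is at most $e(1-\rho(K')^2/2)^n\le e^{2-ns^2/4}$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.upper}]
The lower bound is Theorem \ref{t.lower} once $n\ge B^2$. The function $\rho$ is continuous on $\cK$ and vanishes only at the matrices $D\Ks D$, which are interior points. By compactness there is $s=s(\Ls)>0$ such that $\cL$ holds whenever all maximizers over $\cK$ have $\rho<s$. By Lemma \ref{l.hell}, $\PP(\cL^c)$ decays exponentially in $n$. Also $\delta^{4/7}=o(n^{-1/2})$ for fixed $\Ls$. Proposition \ref{p.local} now gives the upper bound for all large $n$.
\end{proof}

\section{Flat kernels}

For $\gamma\in(0,1]$, call $\Ks$ \emph{$\gamma$-flat} if
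\[
\gamma\le\sqrt N\,|\Ks_{ij}|\le1/\gamma\qquad\text{for all }i\ne j .
\]
Such kernels are irreducible, and they exist for every $N$. For example, let $A$ be the leading $N\times N$ block of a Sylvester--Hadamard matrix of order less than $2N$. Then $\frac12I+A/(6\sqrt N)$ is $\frac16$-flat and has spectrum in $[\frac14,\frac34]$. In this section constants may also depend on $\gamma$.

\begin{theorem}\label{t.flat}
If $\Ks$ is $\gamma$-flat with spectrum in $[\alpha,\beta]$, then for all $n\ge1$ and $N\ge2$,
\[
c\min\Big\{1,\frac{N^{5/2}}{\sqrt n}\Big\}\le\Delta_n\le C\min\Big\{1,\frac{N^{5/2}}{\sqrt n}\Big\},
\]
where $c,C$ depend only on $\alpha,\beta,\gamma$. Along any sequence of such kernels, $\Delta_n\to0$ if and only if $n/N^5\to\infty$.
\end{theorem}

A kernel without zero entries is determined up to signs by its minors of order at most three \cite{UBMR,GL}. We need a quantitative form of this fact.

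\begin{lemma}\label{l.stab}
Let $\Ks$ be $\gamma$-flat. If $K\in\cK$ and $\rho(K)\le c/N$, then
\[
\min_{D\in\cD}\|DKD-\Ks\|_F\le C\sqrt N\rho(K).
\]
\end{lemma}
\begin{proof}
Write $\rho=\rho(K)$, which we may assume is at most $1/2$.

\smallskip\noindent{\bf Step 1}. We compare moments. For any $f$, apply the Cauchy--Schwarz inequality to $\sum_J(f-\E f)(p_K-p_{\Ks})$. Absorbing the difference of the means on the left gives
\begin{equation}\label{e.mean}
|\E_Kf-\E f|\le2\rho\big(\sqrt{\Var_Kf}+\sqrt{\Var f}\big).
\end{equation}
For a vector $w=(w_A)_{|A|=k}$ let $F_w=\sum_Aw_A\prod_{i\in A}(\II\{i\in Z\}-\Ks_{ii})$. Then $\E_KF_w=w\cdot m_k(K)$, where $m_k(K)$ lists the principal minors of order $k$ of $K-\diag(\Ks_{11},\dots,\Ks_{NN})$. Let $\nu_k(K)=\sup_{|w|\le1}\Var_KF_w$.

Up to sign, $\nabla_iF_w$ is a polynomial of the same form and of degree $k-1$. The squared norms of its coefficient vectors sum over $i$ to $k|w|^2$. So Lemma \ref{l.poin} gives
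\[
\nu_k(K)\le k\big(\nu_{k-1}(K)+|m_{k-1}(K)|^2\big),\qquad \nu_0=0,\quad m_0=1,
\]
and the same holds at $\Ks$. We have $m_1(\Ks)=0$, and $|m_2(\Ks)|\le C$ by flatness. Using \eqref{e.mean} successively for $k=1,2,3$, we find $\nu_k(K)+\nu_k(\Ks)\le C$ and $|m_k(K)-m_k(\Ks)|\le C\rho$.

Put $y_i=K_{ii}-\Ks_{ii}$. The case $k=1$ says $|y|\le C\rho$. The entries of $m_2(K)$ are $y_iy_j-K_{ij}^2$, so
\begin{equation}\label{e.pair}
\sum_{i<j}\big(K_{ij}^2-(\Ks_{ij})^2\big)^2\le C\rho^2,\qquad\sum_{i<j}K_{ij}^4\le C .
\end{equation}
The entries of $m_3(K)$ are $y_iy_jy_k-y_iK_{jk}^2-y_jK_{ik}^2-y_kK_{ij}^2+2K_{ij}K_{jk}K_{ki}$, so
\begin{equation}\label{e.tri}
\sum_{i<j<k}\big(K_{ij}K_{jk}K_{ki}-\Ks_{ij}\Ks_{jk}\Ks_{ki}\big)^2\le C\rho^2 .
\end{equation}

\smallskip\noindent{\bf Step 2}. We recover the signs. Let $s_{ij}$ be the sign of $K_{ij}\Ks_{ij}$, with zero counted as positive. Call a triangle odd if $s_{ij}s_{jk}s_{ki}=-1$. An odd triangle contributes at least $\gamma^6/N^3$ to \eqref{e.tri}.

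Among the four triangles on any four vertices, an even number are odd. So one odd triangle forces at least $N-2\ge N/3$ odd triangles in total. This contradicts \eqref{e.tri} when $\rho\le c/N$ with $c$ small. Hence no triangle is odd. With $D_{11}=1$ and $D_{jj}=s_{1j}$ we then have $(DKD)_{ij}\Ks_{ij}\ge0$ for all $i\ne j$. Therefore
\[
|(DKD)_{ij}-\Ks_{ij}|\le\gamma^{-1}\sqrt N\,|K_{ij}^2-(\Ks_{ij})^2| .
\]
The lemma follows from \eqref{e.pair} and $|y|\le C\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.flat}]
By Theorem \ref{t.lower} and $\Delta_n\le1$, it suffices to prove the upper bound for $n\ge C_1N^5$, with $C_1$ a large constant.

\smallskip\noindent{\bf Step 1}. Apply Lemma \ref{l.stab} to $K=\Ks+sH$ and let $s\downarrow0$. The minimizing $D$ is $\pm I$ for small $s$, and $\rho(K)=\frac s2|H|_\star+o(s)$. Thus $\|H\|_F\le C\sqrt N|H|_\star$, that is, $\sigma^2\le CN$. It follows that
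\[
v_i\le N\sigma^2\le CN^2,\qquad B\le CN^{5/2},\qquad\delta\le CN^5/n .
\]

\smallskip\noindent{\bf Step 2}. Suppose that every maximizer $\hat K$ over $\cK$ has $\rho=\rho(\hat K)\le c_1/N$, with $c_1$ small. By Lemma \ref{l.stab}, some $D\hat KD$ lies within $C\sqrt N\rho\le a_0/2$ of $\Ks$ in Frobenius norm. Hence $\cE$ holds. The map $K\mapsto L$ is $C$-Lipschitz on this ball, and $L\mapsto K$ is $1$-Lipschitz. So $H=\TK-\Ks$ satisfies
\[
\|H\|_F\le\|\TL-\Ls\|_F\le C\sqrt N\rho .
\]
By \eqref{e.der}, $\lambda=\log(p_{\Ks+H}/p_{\Ks})$ equals $\ell_H+O(\|H\|_F^2)$ pointwise. Take $L^2(p_{\Ks})$ norms in the inequality $|\lambda|\le2|e^{\lambda/2}-1|+\lambda^2/4$ and use Lemma \ref{l.mom}. This gives
\[
|H|_\star\le2\rho+C\|H\|_F^2\le2\rho+CN\rho^2\le Cc_1/N .
\]
For small $c_1$ this is at most $c_0/\sigma^2$, so $\cL$ holds.

\smallskip\noindent{\bf Step 3}. By Step 2 and Lemma \ref{l.hell}, for every $n$,
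\begin{equation}\label{e.exist}
\PP(\cL^c)\le\exp\big(CN^2\log(nN)-cn/N^2\big).
\end{equation}
For $n\ge C_1N^5$ we have $\log(nN)\le10n^{1/5}$. So for large $C_1$ the right side of \eqref{e.exist} is at most $\exp(-cn/(2N^2))\le CN^2/n$. Inserting this and Step 1 into Proposition \ref{p.local} gives $\Delta_n\le CN^{5/2}/\sqrt n$.
\end{proof}

By \eqref{e.exist}, the estimator for a flat kernel exists and is close to the truth with high probability once $n\ge CN^4\log N$. So the failure of the normal approximation between $N^4\log N$ and $N^5$ is not caused by nonexistence or by wrong signs.

\section{Tridiagonal and two-by-two kernels}

The constant $B$ can be far larger than $N^{5/2}$. The following example adapts \cite[Proposition 9]{BMRU}. Let $A$ be the adjacency matrix of the path on $[N]$, and let
\[
\Ks=\tfrac12I+bA,\qquad0<b\le\tfrac18 .
\]
This kernel is irreducible with spectrum in $[\frac14,\frac34]$, so the constants in this example are absolute. With $D=\diag(\epsilon_i)$ we have $G=2\sum_{k\ge0}(-2bDA)^kD$. Only terms with $k\ge N-1$ contribute to $G_{1N}$, so $|G_{1N}|\le4(4b)^{N-1}$. Taking $H=e_1e_N^T+e_Ne_1^T$ gives
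\[
B\ge\Var\Gamma_{1N}\ge\frac{H_{1N}^2}{|H|_\star^2}=\frac1{4\E G_{1N}^2}\ge\frac{(4b)^{2-2N}}{64}.
\]

For $b=1/8$ we get $B\ge4^{N-4}$. Theorem \ref{t.lower} then gives $\Delta_n\ge c$ for all $n\le16^N$. Proposition \ref{p.orth} at $n=16^N$ gives
\[
\sup_n\,n^{1/4}\Delta_n^{\rm o}\ge c\,2^N/N^5 .
\]
So a bound $\Delta_n^{\rm o}\le C_Nn^{-1/4}$, valid for all $n$, cannot hold with $C_N$ polynomial in $N$.

Now fix $N$ and $n$ and let $b\to0$. Proposition \ref{p.orth} gives $\sup_b\Delta_n^{\rm o}\ge c/(N^4\log(nN))$. So no polynomial rate in $n$ holds with a constant depending only on $\alpha,\beta$ and $N$.

Finally, consider any $2\times2$ kernel satisfying the standing assumption. This is the case solved explicitly in \cite[Section 5]{HS}. The map from $(K_{11},K_{22},K_{12}^2)$ to the probabilities of the three nonempty sets has a bounded Jacobian with bounded inverse, and all four probabilities are at least $c$. Hence
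\[
|H|_\star^2\asymp H_{11}^2+H_{22}^2+(\Ks_{12})^2H_{12}^2,\qquad B\asymp(\Ks_{12})^{-2}.
\]
By Theorem \ref{t.upper}, $\Delta_n\asymp(\Ks_{12})^{-2}n^{-1/2}$ for all large $n$.

\section{Conclusion}

For irreducible kernels with spectrum in $[\alpha,\beta]$, the normal approximation of linear functionals of $\TL$ has asymptotic error of exact order $B/\sqrt n$. The lower bound $c\min\{1,B/\sqrt n\}$ holds at every sample size. Consequently $n\gg N^5$ is necessary throughout this class, and it is sufficient for flat kernels.

Three questions remain. First, our upper bounds concern linear functionals; for orthants we prove only a lower bound, whose factor $N^4\log(nN)$ we have not optimized. Second, outside the flat class we do not quantify $n_0(\Ls)$. It should involve the signs of long cycles studied in \cite{UBMR}. Third, the obstruction we use is the bias created in passing from $K$ to $L$. Our lower bound does not cover $\TK$ itself or bias-corrected estimators of $\Ls$, which may need fewer samples.

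\end{document}
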